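# Estimating a nonlinear AR(1)-model when the time order is lost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe the values taken by one trajectory of a nonlinear first-order autoregression, but not their order. The mean function is a contraction that shrinks Lebesgue measure by at most a fixed factor. The volatility is bounded above and below, and Lipschitz on the estimation interval. The known innovation density behaves like $|x|^{a-1}$ at the origin, $0<a\le1$, and is smooth, positive and rapidly decreasing elsewhere. For a mean in a Besov body $B_{spq}$ with $s>1+1/p$, we find a threshold at $s(1-2a)=1$. Below it, neither the mean nor the variance function can be estimated uniformly consistently. Above it, both can be estimated at polynomial rates. Over Hölder classes above the threshold, an adaptive estimator of the mean attains the sup-norm minimax rate $(\log n/n)^{s/(1+as)}$ of the ordered trajectory.

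*Keywords:* Minimax estimation; Adaptive estimation; Time series; Unordered data; Broken sample; Irregular errors

## 1. Introduction

### 1.1. Motivation

Hoffmann (1999) estimated the mean and the variance function of a nonlinear AR(1) model by treating it as a regression of $X_{t+1}$ on $X_t$. In this analogy the design is a nuisance: one checks that its empirical measure puts enough mass everywhere, and then subsamples and reorders it. There is, however, a difference between the two models. A regression design says nothing about the regression function, whereas the design of an autoregression is made of the responses. We therefore ask: *how much can be learnt from the empirical measure alone?*

One might expect that only the invariant law survives the loss of order, and this law does not determine the mean. We show that the answer depends on the smoothness of the mean. If the innovation density has a strong enough pole, a smooth mean can be recovered as fast as from the ordered data, while a rougher one cannot be recovered at all.

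Algorithms for learning dynamics from unordered data were proposed by Rabbat et al. (2006), Huang and Schneider (2009) and Huang et al. (2010). We know of no minimax theory for this problem. For regression with unmatched pairs, Rigollet and Weed (2019) and Durot and Mukherjee (2024) obtain rates for monotone functions by deconvolution.

The closest results concern the *broken sample* of DeGroot et al. (1971), in which i.i.d. pairs are observed without their matching. For a fixed, known joint law and maximal correlation below one, the dependence can be detected with vanishing error exactly when the $\chi^2$-information is infinite (Bai and Hsing, 2005; Jiao et al., 2025). Gong et al. (2026) treat an unknown linear dependence and find an all-or-nothing transition in the noise level.

Here the noise law is fixed, the dependence is an unknown function, and the data are a single trajectory. The $\chi^2$-information between consecutive states is infinite as soon as $a\le1/2$, but this turns out not to be enough for estimation.

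### 1.2. Outline

Let
$$X_{t+1}=m(X_t)+\sigma(X_t)\varepsilon_{t+1},\qquad X_0=x_0, \tag{1.1}$$
where the $\varepsilon_t$ are i.i.d. with density $g$ and $x_0$ is fixed. We observe only the set
$$S_n=\{X_1,\dots,X_n\},$$
and estimate $m$ and $\sigma^2$ on $D=[0,1]$. Near the origin $g(x)\asymp|x|^{a-1}$. Put
$$s^*=\frac1{1-2a}\quad\text{if }a<\tfrac12,\qquad s^*=\infty\quad\text{otherwise}.$$
Under the assumptions of Section 2, we prove that estimation is impossible when $m$ has smoothness $s<s^*$ and possible when $s>s^*$.

A heuristic count explains the threshold. Plot all ordered pairs of points of $S_n$ in the plane. Above a window of length $h$, a strip of height $\delta$ around the graph of $m$ holds about $nh\delta^a$ consecutive pairs and $n^2h\delta$ accidental ones. A polynomial can follow the graph if $\delta\approx h^s$, and it meets a few consecutive pairs if $nh\delta^a\approx1$. The accidental count is then $h^{s(1-2a)-1}$, which is small exactly when $s>s^*$. Searching for curves in clutter in this way goes back to Arias-Castro et al. (2006).

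The converse is the harder part, because the likelihood of $S_n$ is a sum over $n!$ orderings. We cut the trajectory at its visits to a small set, dominate this sum by a permanent, and average over a random mean that preserves the invariant law.

### 1.3. Contents

Section 2 states the assumptions and Section 3 constructs the estimators. Section 4 contains the results and Section 5 their proofs.

## 2. Assumptions

Fix $\rho\in(0,1)$, $L\ge10/\rho$, $M>0$, $1\le p,q\le\infty$ and $s>1+1/p$. Write $|B|$ for Lebesgue measure, and $|\cdot|_{spq}$ for the Besov seminorm on $D$, which vanishes on affine functions.

**A1.** *Local assumptions.* $|m|_{spq}\le M$, and $\sigma$ is $L$-Lipschitz on $D$.

**A2.** *Global assumptions.* The function $m$ is $\rho$-Lipschitz on $\mathbb R$, $|m(0)|\le L$, and $|m^{-1}(B)|\le L|B|$ for all Borel sets $B$. The function $\sigma$ is measurable and $L^{-1}\le\sigma\le L$.

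**A3.** *Innovations.* The density $g$ is known, with mean zero and variance one, and
$$g(x)=|x|^{a-1}g_0(x),\qquad 0<a\le1.$$
Here $g_0$ is a strictly positive Schwartz function and $g_0'/g_0$ grows at most polynomially.

Let $\Sigma_0$ be the set of pairs $(m,\sigma)$ satisfying A1 and A2. The letters $c$ and $C$ denote positive constants, uniform over $\Sigma_0$, that may change from line to line. Bounds involving $n$ are meant for $n$ large.

**Remarks.**

1. The densities $g(x)\propto|x|^{a-1}e^{-ax^2/2}$ satisfy A3. They include the Gaussian ($a=1$) and meet the conditions on the innovations in Hoffmann (1999).
2. Under A1 and A2, $m'$ is Hölder continuous on $D$ and $L^{-1}\le|m'|\le\rho$ there. Outside $D$, $m$ may change direction at corners, as in continuous threshold models.
3. The upper bounds use the contraction to tell the graph of $m$ from that of its inverse. They use the condition on $m^{-1}$ to rule out flat pieces, on which the mean of the next state does not locate the current one.

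**Lemma 1.** *Let $a<1/2$ and $k=\lfloor1/a\rfloor+1$. For all $x$ and all Borel sets $B$,*
$$P_x(X_l\in B)\le C|B|^{3a/2}\quad(2\le l<k),\qquad P_x(X_l\in B)\le C|B|\quad(l\ge k).$$

**Proof.** The transition density is at most $\bar g(y-m(x))$, where $\bar g(y)=C|y|^{a-1}(1+|y|)^{-2}$. We have $\bar g\in L_{1/(1-\gamma)}$ for $0\le\gamma<a$. By A2 and duality, taking the image of a density under $m$ multiplies each of its Lebesgue norms by at most $L$. Young's inequality then shows that the density of $X_l$ is bounded in $L_{1/(1-l\gamma)}$ whenever $l\gamma\le1$. Take $l\gamma=3a/2$ and apply Hölder's inequality for the first bound. Take $l=k$, $\gamma=1/k$ and apply the Markov property for the second. □

## 3. The estimating procedure

### 3.1. General setting

Throughout this section $a<1/2$. Let $f$ be a function on an interval $I\subset D$. A *$\delta$-match* for $f$ is an ordered pair $(x,y)$ of distinct points of $S_n$ such that
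$$x\in I,\qquad|y-f(x)|\le\delta.$$
Let $V(f,I,\delta)$ be the largest number of $\delta$-matches no two of which share a point. This is a function of $S_n$.

A *window* is a dyadic subinterval of $D$. For a constant $K_0\ge1$, define
$$\delta(h)=\Big(\frac{K_0\log n}{nh}\Big)^{1/a},\qquad \mathcal H_n=\{h=2^{-j}\le1/\log n:\ n^2h\,\delta(h)\le1\}.$$
Writing $\delta=\delta(h)$, we have the identity
$$n^2h\delta=(K_0\log n)^2\,\delta^{1-2a}/h. \tag{3.1}$$
For $h\in\mathcal H_n$, these relations give
$$nh\ge n^a,\qquad n^{-1/a}\le\delta\le n^{-1},\qquad \delta/h\le\delta^{2a}\le n^{-2a}. \tag{3.2}$$

### 3.2. Algorithm

Fix an integer $r\ge s$. A polynomial $P$ of degree at most $r$ is *admissible* on $I$ if $|P|\le2L$ and $(2L)^{-1}\le|P'|\le1$ on $I$. For each window $I$ of length $h\in\mathcal H_n$, fix a $\delta(h)/4$-net $\mathcal P_I$ of the admissible polynomials for the sup norm $\|\cdot\|_I$. By (3.2), it can be chosen with at most $n^{C}$ elements.

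**Definition 1.** A polynomial $P\in\mathcal P_I$ is *accepted* if $V(P,I,\delta(h))\ge\log n$. On each window of length $h$, the estimator $\hat m_h$ is the first accepted polynomial, or zero if there is none.

We choose $h$ by the method of Lepski (1990).

**Definition 2.** For a constant $K_1$, let $\hat m^*=\hat m_{\hat h}$, where $\hat h$ is the largest $h\in\mathcal H_n$ such that
$$\|\hat m_h-\hat m_{h'}\|_\infty\le2K_1\delta(h')\quad\text{for all }h'\le h\text{ in }\mathcal H_n.$$

The variance is read off the frequency of matches. Put $c_g=2g_0(0)/a$ and $N_I=\#(S_n\cap I)$.

**Definition 3.** Let $\delta'=n^{\kappa_0}\delta(h)$ with $\kappa_0>0$. On each window $I$ of length $h$, the value of $\hat\sigma_h^{-a}$ is the projection on $[L^{-a},L^a]$ of
$$\frac{V(\hat m_h,I,\delta')}{c_g\,N_I\,\delta'^{\,a}}\qquad(0/0=1).$$

## 4. Results

All norms are taken over $D$. The constants $K_0$ and $K_1$ are those of Lemma 5 below. They depend only on $r,\rho,L$ and $g$.

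### 4.1. Lower bounds

**Theorem 1.** *Assume A3 and $s<s^*$. Let $f=m$ or $f=\sigma^2$. There is $\epsilon>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{(m,\sigma)\in\Sigma_0}P\big(\|\hat f-f\|_1>\epsilon\big)\ge\tfrac12,$$
*where the infimum is over estimators based on $S_n$. For $f=m$, this remains true when $\sigma\equiv1$ is known.*

**Remarks.**

1. When $a\ge1/2$, and in particular for Gaussian innovations, the theorem applies to every $s$.
2. The proof uses means that are monotone on $D$ but not on $\mathbb R$. The theorem says nothing about the subclass of globally monotone means.

### 4.2. Upper bounds

**Theorem 2.** *Assume A3 and $s>s^*$. Take $s_0\in(s^*,s)$, a dyadic $h\asymp(\log n/n)^{1/(1+as_0)}$, and $\kappa_0$ small enough. There is $\kappa>0$ such that*
$$\sup_{\Sigma_0}E\big(\|\hat m_h-m\|_1+\|\hat\sigma_h^2-\sigma^2\|_1\big)\le Cn^{-\kappa}.$$

**Theorem 3.** *Assume A3, $p=q=\infty$ and $s^*<s\le r$. Put $\tau_n=(\log n/n)^{s/(1+as)}$. The estimator $\hat m^*$, which uses neither $s$ nor $M$, satisfies*
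$$\sup_{\Sigma_0}E\|\hat m^*-m\|_\infty\le C\tau_n.$$
*Every estimator $\tilde m$ based on the ordered trajectory $(X_0,\dots,X_n)$ satisfies*
$$\sup_{\Sigma_0}E\|\tilde m-m\|_\infty\ge c\tau_n.$$

**Remarks.**

1. For example, let $a=1/4$. If $s<2$, no estimator based on $S_n$ is uniformly consistent. If $s=3$, the Hölder rate is $(\log n/n)^{12/7}$, with or without the order.
2. The exponent in $\tau_n$ is the familiar one for irregular errors (Ibragimov and Has'minskii, 1981; Jirak et al., 2014). What is new is that it survives the loss of order.
3. In the ordered model of Hoffmann (1999), the rate for $\sigma^2$ does not depend on the smoothness of $m$. Here that smoothness decides whether $\sigma^2$ can be estimated at all.
4. We do not treat the boundary $s=s^*$, and we do not claim that the exponent $\kappa$ in Theorem 2 is optimal.

## 5. Proofs

### 5.1. Proof of Theorem 1

Since $s<s^*$, we can choose $b\in(0,1)$ and a noninteger $s'>s$ with
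$$b\ge1-2a,\qquad bs'<1.$$
Then $g(x)\le C|x|^{-(1+b)/2}$. Fix an integer $l_0>1/(1-b)$.

#### 5.1.1. A family with one invariant law

Let $\rho_1=\rho/2$, $\rho_2=\rho_1/\sqrt2$ and
$$m_0(x)=3+\rho_1(1-x)_++\rho_2(x-1)_+.$$
For $z\ge3$, let $\chi(z)=1$ if $f=m$, and $\chi(z)=1+1/z$ if $f=\sigma^2$. Write $g_z$ for the density of $z+\chi(z)\varepsilon_1$.

The chain with parameters $(m_0,\chi\circ m_0)$ has an invariant density $\mu(y)=\int g_{m_0(x)}(y)\mu(x)\,dx$. This density is positive and $C^\infty$ on $(-\infty,3)$. Let $F$ be its distribution function.

Take an interval $K=[z_0,z_1]$ with $z_0>3$, lying close to $3$ and not containing $m_0(x_0)$. Then $J=m_0^{-1}(K)$ is the union of two intervals $J_1\subset(1/2,1)$ and $J_2\subset(1,3/2)$. Let $\phi_\iota:K\to J_\iota$, $\iota=1,2$, be the inverse branches of $m_0$.

Let $\psi$ be $C^\infty$, supported in $[-1,1]$, and at least $1$ on $[-1/2,1/2]$. In an affine coordinate $t\in[0,1]$ on $K$, define the random function
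$$u(t)=\eta\sum_{j\ge2}\ \sum_{i=1}^{2^j-1}2^{-js'}U_{ji}\,\psi(2^jt-i), \tag{5.1}$$
where the $U_{ji}$ are independent and uniform on $[-1,1]$. Extended by zero, $u$ has $C^{s'}$ norm at most $C\eta$. For small $\eta$, put $m_u=m_0$ off $J$, and define $z=m_u(x)\in K$ for $x\in J_\iota$ by
$$F(x)=F(\phi_\iota(z))+u(z). \tag{5.2}$$
Put $\sigma_u=\chi\circ m_u$. By the inverse function theorem, $m_u-m_0$ is $O(\eta)$ in $C^{s'}$. Hence $(m_u,\sigma_u)\in\Sigma_0$ for small $\eta$. Write $P_u$ for the law of this chain and $f_u$ for its target function.

By (5.2), $\mu\{m_u\le z\}=F(\phi_2(z))-F(\phi_1(z))$ for $z\in K$, whatever $u$ is. The transition from $x$ depends only on $m_u(x)$, so $\mu$ is invariant for every $u$. Let $\mu_J$ be $\mu$ conditioned on $J$. Its image $\mu_K$ under $m_u$ does not depend on $u$, and has a density bounded above and below on $K$.

All these chains satisfy $E_x|X_1|\le\rho|x|+2L$, and their transition densities have common positive lower bounds on compact sets. Let $\tau_J$ be the first time $t\ge1$ with $X_t\in J$. The drift criteria of Meyn and Tweedie (1993, Chs. 11 and 16) give, uniformly in $u$,
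$$E_x\tau_J\le C(1+|x|),\qquad \sup_tE|X_t|\le C,\qquad \|P_x(X_t\in\cdot)-\mu\|_{TV}\le C(1+|x|)e^{-ct}. \tag{5.3}$$

#### 5.1.2. Cutting the trajectory

We split each transition out of $J$ into two stages, in the spirit of Nummelin (1978). The function $g_z(y)$ is smooth and positive on $K\times[0,2]$. So for $\lambda$ large, $B(w,y)=\partial_w(e^{\lambda w}g_w(y))$ is positive there, and
$$g_z(y)=e^{-\lambda(z-z_0)}g_{z_0}(y)+e^{-\lambda z}\int_{z_0}^zB(w,y)\,dw.$$
A draw from $g_z$, $z\in K$, can therefore be made by first drawing a *label* $\zeta$ from the disjoint union of $\mathbb R\setminus[0,2]$, a copy of $K$, and a point $*$. The label has the following density $H(z,\zeta)$ with respect to Lebesgue measure plus a unit mass at $*$.

| Label | $H(z,\zeta)$ | Next state |
|---|---|---|
| $y\notin[0,2]$ | $g_z(y)$ | $y$ |
| $w\in K$ | $e^{-\lambda z}1_{w\le z}\int_0^2B(w,y)\,dy$ | density $\propto B(w,\cdot)$ on $[0,2]$ |
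| $*$ | $e^{-\lambda(z-z_0)}\int_0^2g_{z_0}(y)\,dy$ | density $\propto g_{z_0}$ on $[0,2]$ |

Put
$$\nu(\zeta)=\int H(z,\zeta)\,\mu_K(dz),\qquad H_u(e,\zeta)=H(m_u(e),\zeta)/\nu(\zeta)\quad(e\in J).$$
We also write $\nu$ for the law with this density. The kernel $H_u$ is *doubly stochastic*: it integrates to one against $\mu_J(de)$ and against $\nu(d\zeta)$.

Let $T_0<T_1<\cdots$ be the times of the visits to $J$, and $e_j=X_{T_j}$. Let $\zeta_j$ be the label drawn at time $T_{j-1}$. The trajectory is cut into fragments
$$\omega_0=(X_1,\dots,X_{T_0}),\qquad\omega_j=(\zeta_j;X_{T_{j-1}+1},\dots,X_{T_j}).$$
Given its label, a fragment has a law that depends neither on the past nor on $u$.

Let $Q$ be the law under which the labels are drawn independently from $\nu$ instead. Under $Q$, the fragments $\omega_1,\omega_2,\dots$ are i.i.d. and independent of $\omega_0$. On the $\sigma$-field generated by $\omega_0,\dots,\omega_N$,
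$$\frac{dP_u}{dQ}=\prod_{j=1}^NH_u(e_{j-1},\zeta_j). \tag{5.4}$$

Let $R(\zeta,e)$ be the density, with respect to $\mu_J$, of the end point of a fragment with label $\zeta$. Each step has a bounded density on $J$. Summing over the steps and using (5.3), we get
$$R(\zeta,e)\le C(1+|\zeta|),\qquad R(*,e)\ge c, \tag{5.5}$$
where $|\zeta|=|y|$ for labels of the first kind and $|\zeta|=0$ otherwise. Likewise, $e_0$ has a bounded density. The kernel $R$ is doubly stochastic, because $\mu_J$ is invariant for the chain watched on $J$.

Given $N$ end points and $N$ labels, let $\mathcal L_u$ be the permanent of the matrix $(H_u(e_i,\zeta_j))$, divided by $N!$. Define $\mathcal L_R$ in the same way from $R$. Norms and inner products below are those of $L_2(\mu_J^{\otimes N}\otimes\nu^{\otimes N})$.

**Lemma 2.** *If $K$ is close enough to $3$ and $\eta$ is small enough, then for all $N$ and all $u,v$ of the form (5.1),*
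$$\|\mathcal L_R\|\le C,\qquad\langle\mathcal L_u,\mathcal L_v\rangle\le C\exp\Big(C\int_K|u-v|^{-b}\Big).$$

**Lemma 3.** *If $u$ and $v$ are independent copies of (5.1), then $E\exp(\gamma\int_K|u-v|^{-b})<\infty$ for every $\gamma>0$.*

#### 5.1.3. Conclusion of the proof

*Step 1: localisation.* Let $A$ be a large integer, and $W=\{1\le j<N:\zeta_j=*\}$. Consider the disjoint events
$$\mathcal E_N=\{n-A\le T_{N-1}\le n<T_N,\ \#W\ge c_0n\},\qquad|N-n\mu(J)|\le A\sqrt n.$$
By (5.3), the number of visits to $J$ up to time $n$ is within mean square distance $Cn$ of $n\mu(J)$. Also by (5.3), the probability of no visit during the last $A$ steps is at most $C/A$. Each label equals $*$ with conditional probability at least $c$. Hence, for $c_0$ small, the union of the $\mathcal E_N$ has $P_u$-probability at least $1-C/A-o(1)$, uniformly in $u$.

*Step 2: domination by a permanent.* Let $\mathcal B_u=\{\|\hat f-f_u\|_1\le\epsilon\}$. Permuting $\omega_1,\dots,\omega_{N-1}$ preserves $Q$ and $\mathcal E_N$, and on $\mathcal E_N$ it preserves $S_n$. So in computing $P_u(\mathcal B_u\cap\mathcal E_N)$ we may replace (5.4) by its average over these permutations. With $\zeta_0:=\zeta_N$, this average is
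$$\frac1{(N-1)!}\sum_{\pi\ \text{cyclic}}\Pi(\pi),\qquad\Pi(\pi)=\prod_{j=0}^{N-1}H_u(e_j,\zeta_{\pi(j)}),$$
where the sum runs over the $N$-cycles of $\{0,\dots,N-1\}$.

Let $\tau$ be a uniform permutation of $W$. The labels indexed by $W$ coincide, so $\Pi(\tau\pi)=\Pi(\pi)$ for every permutation $\pi$. The first-return permutation that $\tau\pi$ induces on $W$ is uniform, and it must be a single cycle if $\tau\pi$ is. Thus $\tau\pi$ is cyclic with probability at most $1/\#W$. It follows that
$$\sum_{\pi\ \text{cyclic}}\Pi(\pi)=\sum_\pi\Pi(\pi)\,P(\tau\pi\text{ is cyclic})\le\frac{N!}{\#W}\,\mathcal L_u.$$
Since $N\le n$ and $\#W\ge c_0n$,
$$P_u(\mathcal B_u\cap\mathcal E_N)\le c_0^{-1}E_Q[\mathcal L_u1_{\mathcal B_u}1_{\mathcal E_N}]. \tag{5.6}$$

*Step 3: averaging over $u$.* We restrict the second moment to nearby parameters, as in Banks et al. (2016). Write $\mathbb E$ for expectation over the independent copies $u,v$. For fixed data,
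$$\big(\mathbb E\,\mathcal L_u1_{\mathcal B_u}\big)^2\le\mathbb E\big[\mathcal L_u\mathcal L_v1_{\|f_u-f_v\|_1\le2\epsilon}\big]=:Z^2.$$
The variable $Z$ depends only on $\mathbf e=(e_0,\dots,e_{N-1})$ and $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_N)$, and is symmetric in each vector.

Given $(\mathbf e,\boldsymbol\zeta)$, the lengths of the fragments are independent under $Q$. A fragment with label $*$ has length $1$, and also length $2$ (through $[0,1/2]$), with conditional probability at least $c$. Indeed, both joint densities with the end point are bounded below, and $R(*,e)\le C$.

The Kolmogorov–Rogozin inequality (Petrov, 1975, Ch. III) states that, for independent integer-valued $\xi_j$,
$$\sup_tP\Big(\sum_j\xi_j=t\Big)\le C\Big\{\sum_j\big(1-\sup_xP(\xi_j=x)\big)\Big\}^{-1/2}.$$
Applied to $T_{N-1}$, it gives $Q(\mathcal E_N\mid\mathbf e,\boldsymbol\zeta)\le CA/\sqrt n$.

Under $Q$, the density of $(\mathbf e,\boldsymbol\zeta)$ with respect to $\mu_J^{\otimes N}\otimes\nu^{\otimes N}$ is at most $C\prod_{j=1}^{N-1}R(\zeta_j,e_j)$. When integrating the symmetric function $Z$, we may replace this product by $\mathcal L_R$ of order $N-1$. The Cauchy–Schwarz inequality and Lemma 2 give $E_QZ\le C\|Z\|\le C\vartheta(\epsilon)$, where
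$$\vartheta(\epsilon)^2=\mathbb E\Big[\exp\Big(C\int_K|u-v|^{-b}\Big)1_{\|f_u-f_v\|_1\le2\epsilon}\Big].$$
Almost surely $u\ne v$, and then $f_u\neq f_v$ on $J_1\subset D$. By Lemma 3 and dominated convergence, $\vartheta(\epsilon)\to0$ as $\epsilon\to0$.

Summing (5.6) over the $O(A\sqrt n)$ values of $N$, we obtain, uniformly in the estimator,
$$\mathbb E\,P_u(\mathcal B_u)\le C/A+CA^2\vartheta(\epsilon)+o(1).$$
Choose $A$ large and then $\epsilon$ small. □

#### 5.1.4. Proof of Lemma 2

*Step 1: cycle expansion.* We use the cycle index, following Bai and Hsing (2005). For two doubly stochastic kernels $H_1,H_2$, put
$$\Phi(e,e')=\int H_1(e,\zeta)H_2(e',\zeta)\,\nu(d\zeta),\qquad t_l=\int\Phi^l(e,e)\,\mu_J(de),$$
where $\Phi^l$ is the $l$-fold iterate of $\Phi$ with respect to $\mu_J$. The kernel $\Phi$ is doubly stochastic. Integrating out the labels shows that the inner product of the two normalised permanents is
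$$\frac1{N!}\sum_\pi\ \prod_{\text{cycles }\mathfrak c\text{ of }\pi}t_{\#\mathfrak c}.$$
This is the coefficient of $x^N$ in
$$\exp\Big(\sum_lt_lx^l/l\Big)=(1-x)^{-1}\exp\Big(\sum_l(t_l-1)x^l/l\Big),$$
so it is at most $\exp(\sum_l|t_l-1|)$.

Suppose that $\Phi\ge c$ and $\Phi^{l_0}\le C$. Doeblin's contraction gives $\sup|\Phi^l-1|\le C(1-c)^{l-l_0}$ for $l\ge l_0$. The inner product is then at most
$$C\exp\Big(\sum_{l<l_0}t_l\Big). \tag{5.7}$$
For $H_1=H_2=R$, (5.5) shows that $c\le\Phi\le C$, since $\nu$ has a finite second moment. This proves $\|\mathcal L_R\|\le C$.

*Step 2: the kernel.* For $H_1=H_u$ and $H_2=H_v$, we have $\Phi(e,e')=G(m_u(e),m_v(e'))$, where $G(z,z')=\int H(z,\zeta)H(z',\zeta)/\nu(\zeta)\,d\zeta$. We claim that
$$c\le G(z,z')\le C|z-z'|^{-b}. \tag{5.8}$$
The labels contribute as follows.

- The label $*$ contributes an amount between two positive constants.
- For $w\in K$ we have $\nu(w)\asymp z_1-w$. These labels contribute at most $C\log\{|K|/(z_1-z\wedge z')\}\le C\log(|K|/|z-z'|)$.
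- For $y$ within distance $1$ of $K$ we have $\nu(y)\ge c$. These labels contribute at most $C\int(|y-z||y-z'|)^{-(1+b)/2}dy=C|z-z'|^{-b}$.
- For the remaining $y$, $|\partial_z\log g_z(y)|\le C(1+|y|)^C$ on $K$. Averaging over a correspondingly small neighbourhood of $z$ gives $g_z(y)/\nu(y)\le C(1+|y|)^C$. These labels contribute at most $C$.

This proves (5.8).

*Step 3: long cycles.* Since $b<1-1/l_0$, the sections $\Phi(e,\cdot)$ and $\Phi(\cdot,e')$ are bounded in $L_{l_0/(l_0-1)}(\mu_J)$. Both $m_u$ and $m_v$ map $\mu_J$ to $\mu_K$. So by (5.8) and Young's inequality, $\Phi$ maps $L_{1/x}$ boundedly into $L_{1/(x-1/l_0)}$ for $1/l_0\le x\le1$. Thus $\Phi^{l_0-1}(\cdot,e')$ is bounded in $L_{l_0}$, and Hölder's inequality gives $\Phi^{l_0}\le C$ everywhere. Hence (5.7) applies.

*Step 4: short cycles.* Let $l<l_0$ and $d=u-v$. For $e_1,\dots,e_l\in J$, indexed cyclically, put
$$y_i=m_u(e_i),\quad y_i'=m_v(e_i),\quad\Delta=\max_i|y'_{i+1}-y_i|,\quad d^*=\max_i|d(y_i)|.$$
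We show that $\Delta\ge c\,d^*$.

Let $\theta$ bound $z_1-3$, $\|u'\|_\infty$ and $\|v'\|_\infty$. In this step, the $O$-constants do not depend on $K$ or $\eta$. If $e_i\in J_\iota$, then (5.2) gives
$$(F\circ\phi_\iota+v)(y_i')-(F\circ\phi_\iota+v)(y_i)=d(y_i).$$
By the mean value theorem,
$$y_i'-y_i=(c_\iota+O(\theta))\,d(y_i),\qquad c_1=-\rho_1/\mu(1),\quad c_2=\rho_2/\mu(1).$$
Consequently all the $y_i$ lie within $O(\Delta+d^*)$ of each other, and the values $d(y_i)$ differ by $O(\theta(\Delta+d^*))$. If $n_\iota$ of the points lie in $J_\iota$, we obtain
$$l\Delta\ge\Big|\sum_i(y'_{i+1}-y_i)\Big|=\Big|\sum_i(y_i'-y_i)\Big|\ge|n_1c_1+n_2c_2|\,d^*-O(\theta(\Delta+d^*)).$$
The ratio $c_1/c_2$ is irrational, so the finitely many numbers $n_1c_1+n_2c_2$ are nonzero. For small $\theta$, this yields $\Delta\ge c\,d^*$.

Now $t_l=\int\prod_i\Phi(e_i,e_{i+1})\,d\mu_J^{\otimes l}$. By cyclic symmetry, at the cost of a factor $l$, we may restrict the integral to the region where $\Delta=|y_1'-y_l|$. There, $\Phi(e_l,e_1)\le C|d(y_1)|^{-b}$ by (5.8). The other factors integrate to one over $e_l,\dots,e_2$. Therefore $t_l\le C\int_K|d|^{-b}$, and (5.7) completes the proof. □

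#### 5.1.5. Proof of Lemma 3

The argument is a form of the local nondeterminism of Berman (1973). Fix $v$ and use the coordinate $t$ of (5.1). By reflection and the Cauchy–Schwarz inequality, it suffices to treat $Y=\int_0^{1/2}|u-v|^{-b}dt$.

Let $0=t_0<t_1<\dots<t_N\le1/2$ and $d_i=t_i-t_{i-1}$. Choose $j$ with $d_N/4<2^{-j}\le d_N/2$, and let $i$ be the integer nearest to $2^jt_N$. The term $(j,i)$ occurs in (5.1). Its bump is at least $1$ at $t_N$ and vanishes on $[0,t_{N-1}]$.

Given all the other coefficients, $u(t_1),\dots,u(t_{N-1})$ are therefore fixed, while $u(t_N)$ is uniform on an interval of length at least $c\,d_N^{s'}$. The conditional mean of $|u(t_N)-v(t_N)|^{-b}$ is at most $Cd_N^{-bs'}$. By induction,
$$E\prod_{i=1}^N|u(t_i)-v(t_i)|^{-b}\le C^N\prod_{i=1}^Nd_i^{-bs'}.$$
Since $bs'<1$, Dirichlet's integral gives
$$\frac{EY^N}{N!}\le\frac{C^N\,\Gamma(1-bs')^N}{\Gamma(1+N(1-bs'))}.$$
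The power series with these coefficients is entire, and the bound does not depend on $v$. □

### 5.2. Proof of Theorems 2 and 3

From now on $a<1/2$, $k$ is as in Lemma 1, and $\mathcal F_t=\sigma(X_0,\dots,X_t)$.

Suppose that $A_t\in\mathcal F_t$ and $P(A_t\mid\mathcal F_{t-2k})\le\beta$ for $t\ge2k$. Split the times into residue classes modulo $2k$, and take a union bound over the times at which the events occur. For $y>0$, this gives
$$P\Big(\sum_{t\le n}1_{A_t}\ge2k(y+1)\Big)\le2k\,(en\beta/y)^y. \tag{5.9}$$

Let $\Omega_n$ be the event that the following hold for all $h\ge n^{a-1}$:

- every interval of length $h$ in $[-3L,3L]$ contains at most $Cnh$ sample points;
- every window of length $h$ contains at least $cnh$ of $X_1,\dots,X_{n-1}$.

Then $P(\Omega_n^c)=O(n^{-\gamma})$ for every $\gamma$. The first property follows from Lemma 1 and (5.9), applied on a dyadic grid.

For the second, note that $\sum_{t\le n}|\varepsilon_t|\le2n$ outside an event of probability $O(n^{-\gamma})$. By A2 we then have $\sum_{t\le n}|X_t|\le Cn$, so at least $n/2$ of $X_0,\dots,X_{n-2}$ lie in a fixed compact set. After each visit to this set, the chain enters a given window with conditional probability at least $ch$. Chernoff's bound and a union bound finish the argument.

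Call a match $(X_i,X_j)$ *true* if $j=i+1$, and *false* otherwise. Its *date* is $\max(i,j)$. Disjoint matches have distinct dates.

**Lemma 4** (false matches). *Let $|I|=h\ge n^{a-1}$ and $\delta\le h$. Let $f$ be a deterministic $C^1$ function on $I$ with $|f|\le2L$ and $(2L)^{-1}\le|f'|\le1$. There are events $A_t\in\mathcal F_t$ such that, on $\Omega_n$, $A_t$ occurs whenever $t$ is the date of a false $\delta$-match for $f$, and*
$$P(A_t\mid\mathcal F_{t-2k})\le C\beta(h,\delta)\quad(t\ge2k),\qquad\beta(h,\delta)=nh\delta+h\delta^{3a/2}+\delta h^a.$$

Let $\mathrm{osc}(m,I)$ be the error of best uniform approximation of $m$ on $I$ by polynomials of degree at most $r$. A window of length $h$ is *good* if $\mathrm{osc}(m,I)\le\delta(h)/4$.

**Lemma 5** (accepted polynomials). *There are $K_0$ and $K_1$, depending only on $r,\rho,L,g$, such that the following holds with probability at least $1-n^{-1/a}$. On every good window $I$ of length $h\in\mathcal H_n$, some polynomial is accepted, and every accepted $P$ satisfies $\|P-m\|_I\le K_1\delta(h)$.*

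We also use the standard bound (DeVore and Lorentz, 1993, Ch. 12)
$$\Big(\sum_{|I|=h}\mathrm{osc}(m,I)^p\Big)^{1/p}\le CMh^{s-1/p}, \tag{5.10}$$
where the sum runs over windows and becomes a maximum when $p=\infty$.

**Proof of Theorem 2.** Here $\delta=\delta(h)\asymp h^{s_0}$. Since $s_0(1-2a)>1$, (3.1) shows that $n^2h\delta$ decreases polynomially, so $h\in\mathcal H_n$. By (5.10), the windows that are not good have total length $O(h^{s-s_0})$. Lemma 5 gives
$$E\|\hat m_h-m\|_1\le C(\delta+h^{s-s_0}+n^{-1/a}).$$

We turn to $\sigma$. Both $n\delta^{1-a}=n^2h\delta/(K_0\log n)$ and $\delta/h$ decrease polynomially. Choose $\kappa_0$ so small that $n\delta'^{\,1-a}$ and $\delta'/h$ do too. The quantity $D_n=nh\delta'^{\,a}=n^{a\kappa_0}K_0\log n$ grows polynomially.

Let $I$ be a good window. On the event of Lemma 5,
$$V(m,I,\delta'-K_1\delta)\le V(\hat m_h,I,\delta')\le V(m,I,\delta'+K_1\delta). \tag{5.11}$$
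For $\xi=\delta'\pm K_1\delta$, the number of true $\xi$-matches for $m$ is
$$T(\xi)=\#\{1\le t<n:X_t\in I,\ |\sigma(X_t)\varepsilon_{t+1}|\le\xi\}.$$
The difference $|V(m,I,\xi)-T(\xi)|$ is at most the number of dates of false matches plus the number of pairs of consecutive true matches. By Lemmas 1 and 4, its expectation on $\Omega_n$ is at most
$$C\{1+n\beta(h,\xi)+nh\xi^{2a}\}\le CD_n\{D_n^{-1}+n\delta'^{\,1-a}+\delta'^{\,a/2}+(\delta'/h)^{1-a}\}.$$

Next, $T(\xi)$ minus its compensator is a martingale sum with variance $O(D_n)$. We have $P(|\varepsilon_1|\le x)=c_gx^a(1+O(x))$, and $\sigma$ is Lipschitz on $D$. So for any $x\in I$, the compensator equals
$$(N_I+O(1))\,c_g\,(\delta'/\sigma(x))^a\,\{1+O(h+n^{-\kappa_0})\}.$$
On $\Omega_n$ we have $N_I\asymp nh$. Dividing (5.11) by $c_gN_I\delta'^{\,a}$ and projecting, we find that $E|\hat\sigma_h(x)^{-a}-\sigma(x)^{-a}|$ decreases polynomially, uniformly over good windows.

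Both $\hat\sigma_h$ and $\sigma$ take values in $[L^{-1},L]$, so the same holds for $E|\hat\sigma_h^2(x)-\sigma^2(x)|$. The other windows contribute $O(h^{s-s_0})$ to the risk. □

**Proof of Theorem 3.** *Upper bound.* Let $h_*$ be the largest dyadic $h$ with $CMh^s\le\delta(h)/4$, where $C$ is the constant in (5.10). Then $\delta(h_*)\asymp h_*^s\asymp\tau_n$, and $h_*\in\mathcal H_n$ by (3.1). All windows of length $h\le h_*$ are good.

On the event of Lemma 5, we therefore have $\|\hat m_h-m\|_\infty\le K_1\delta(h)$ for all $h\le h_*$ in $\mathcal H_n$. Since $\delta(\cdot)$ is decreasing, it follows that $\hat h\ge h_*$, and hence $\|\hat m^*-m\|_\infty\le3K_1\delta(h_*)$. The complementary event contributes $O(n^{-1/a})=O(\tau_n)$.

*Lower bound.* Take $\sigma\equiv1$ and $h=\tau_n^{1/s}$. Perturb the mean $\rho x/2$ by one of about $1/h$ disjoint smooth bumps in $D$, each of width $h$ and height $c_1\tau_n$. For small $c_1$, all these models lie in $\Sigma_0$.

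By A3, for $|d|\le1$,
$$\int g(x)\log\frac{g(x)}{g(x+d)}\,dx\le\int g(x)\Big\{\big|\log|1+d/x|\big|+C|d|(1+|x|)^C\Big\}dx\le C|d|^a.$$
By the chain rule and Lemma 1, the Kullback divergence of each perturbed trajectory from the unperturbed one is at most
$$C(k+nh)(c_1\tau_n)^a\le Cc_1^a\log n.$$
For small $c_1$, this is a small fraction of $\log(1/h)$. The bound follows from Fano's inequality (Tsybakov, 2009, Ch. 2). □

### 5.3. Proof of Lemma 4

Let $I^+=I\cup(f(I)+[-\delta,\delta])$. Both points of a match lie in $I^+$, and $|I^+|\le4h$. A given point can only be matched, in either order, with points of a set of measure $C\delta$. We distinguish three kinds of false match with date $t$.

*Lag at least $k$.* Here $X_t$ lies in an $\mathcal F_{t-k}$-measurable set $B_t$, consisting of the possible partners of $X_1,\dots,X_{t-k}$. On $\Omega_n$ we have $|B_t|\le Cnh\delta$. By Lemma 1, the event $\{X_t\in B_t,\ |B_t|\le Cnh\delta\}$ has conditional probability $O(nh\delta)$.

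*Lag $l$ with $2\le l<k$.* Given $\mathcal F_{t-2k}$, the point $X_{t-l}$ falls in $I^+$ with probability $O(h)$. Given $\mathcal F_{t-l}$, the point $X_t$ is a partner of $X_{t-l}$ with probability $O(\delta^{3a/2})$. Both bounds come from Lemma 1.

*The reversed pair $(X_t,X_{t-1})$.* Given $\mathcal F_{t-2k}$, the point $X_{t-1}$ has a bounded density. The conditional probability of this match is thus at most
$$C\int_{-\delta}^\delta\int_I\big|x-m(f(x)+y)\big|^{a-1}dx\,dy.$$
The map $x\mapsto x-m(f(x)+y)$ has slope in $[1-\rho,2]$, so the inner integral is $O(h^a)$. The probability is therefore $O(\delta h^a)$.

Let $A_t$ be the union of these events. □

### 5.4. Proof of Lemma 5

Fix a good window $I$ of length $h\in\mathcal H_n$. Write $\delta=\delta(h)$, and let $P_I$ be a best approximation of $m$ on $I$. There are at most $2n$ windows to consider. It suffices to bound the probability of failure on $I$, within $\Omega_n$, by $n^{-1/a-2}$.

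*Existence.* The derivative $m'$ is Hölder continuous, uniformly over $\Sigma_0$, and $\delta=o(h)$. So $P_I$ is within $o(h)$ of a tangent to $m$ on $I$. Markov's inequality for polynomials gives $\|P_I'-m'\|_I=o(1)$. Hence $P_I$ is admissible, and some $P\in\mathcal P_I$ satisfies $\|P-m\|_I\le\delta/2$.

As in Hoffmann (1999), we sample the chain at its visits to $I$. These are stopping times, so the innovations that follow them are i.i.d. On $\Omega_n$, at least $cnh$ visits occur before time $n$. Each innovation with $|\varepsilon|\le\delta/(2L)$ produces a true $\delta$-match for $P$, and this has probability at least $c\delta^a$.

Recall that $nh\delta^a=K_0\log n$. By Chernoff's bound, there are at least $cK_0\log n$ such matches, except with probability $n^{-cK_0}$. Those whose dates have the more frequent parity are disjoint. Thus $P$ is accepted, with the required probability, when $K_0$ is large enough.

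*Accuracy.* Fix $P\in\mathcal P_I$ with $\|P-m\|_I>K_1\delta$. If $P$ is accepted, it has at least $\frac12\log n$ dates of false matches or at least $\frac12\log n$ true matches.

By (3.2) and the definition of $\mathcal H_n$,
$$n\beta(h,\delta)\le1+K_0\log n\,\{\delta^{a/2}+(\delta/h)^{1-a}\}\le2.$$
By Lemma 4 and (5.9), the first possibility has probability at most $C(C/\log n)^{c\log n}$ on $\Omega_n$. This is smaller than any power of $1/n$.

For the second, Lemma 1 bounds the probability of a true match at date $t$, given $\mathcal F_{t-2k}$, by
$$C\int_I\delta\,\big(\delta+|P(x)-m(x)|\big)^{a-1}dx. \tag{5.12}$$
Remez's inequality states that a nonzero polynomial $P_1$ of degree at most $r$ satisfies
$$|\{x\in I:|P_1(x)|\le\theta\|P_1\|_I\}|\le4\theta^{1/r}|I|.$$
Apply it to $P_1=P-P_I$. The set where $|P-m|\le\sqrt{K_1}\,\delta$ then has measure at most $CK_1^{-1/(2r)}h$. Hence (5.12) is at most $Ch\delta^a\theta_1$, where
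$$\theta_1=K_1^{-1/(2r)}+K_1^{(a-1)/2}.$$
By (5.9), the second possibility has probability at most $C(CK_0\theta_1)^{c\log n}$. Taking $K_1$ large makes this smaller than any prescribed power of $1/n$. A union bound over the at most $n^C$ elements of $\mathcal P_I$ completes the proof. □
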